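# The Cost of Rounding a Gaussian-Width Design: Sharp Bounds for Experimental Design in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Katz-Samuels, Jain, Karnin and Jamieson proposed choosing measurements in linear bandits by minimizing a Gaussian width. Their algorithms solve a continuous design problem and round its solution, losing a factor $1+\epsilon$ once $O(d/\epsilon^2)$ measurements are taken. This paper determines how far that guarantee can be improved. In the worst case, matching the Gaussian width of a continuous design of size $n$ in $\mathbb R^d$ takes
$$\Theta\Big(d\cdot\min\big\{(n/d)^{1/2},\ (\log n)^{1/3},\ d^{1/3}\big\}\Big)$$
extra measurements. Hence the optimal threshold for $(1+\epsilon)$-rounding is $\Theta\big(\frac d\epsilon\min\{\frac1\epsilon,\log^{1/3}\frac d\epsilon,d^{1/3}\}\big)$. In particular, the $d/\epsilon$ rate known for A- and D-optimal design is unattainable. The lower bound uses only measurements of the form $e_i$ and $e_i\pm e_j$. The upper bound rests on a moment inequality for sums of dependent rank-one Gaussian matrices. We also prove the convexity of the design objective, which those authors conjectured.

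## 1 Introduction

Many algorithms for pure exploration in linear bandits are built on experimental design [1, 2, 3]. In each round the learner finds a distribution $\lambda$ over measurement vectors $\mathcal X\subset\mathbb R^d$, converts it into a list of measurements, and fits least squares. Katz-Samuels et al. [1] showed that $\lambda$ should minimize the Gaussian width of the relevant directions, since this avoids a union bound over the items. The criterion has since been used for regret minimization [5] and for $\varepsilon$-best arm identification [6].

Two questions about this criterion remain from [1]. Its convexity was proved for coordinate measurements and conjectured in general. It was also rounded with a general-purpose method [4], which approximates the information matrix in every direction and needs order $d/\epsilon^2$ measurements. That rate is optimal for the worst-case criterion of E-optimal design, while order $d/\epsilon$ suffices for the average-case criterion of A-optimal design [7]. A Gaussian width is an average of a maximum, so either behavior is plausible.

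We show that neither rate is correct. First, we compute the Hessian of the criterion, which settles the convexity conjecture. Second, we construct instances on which every rounding procedure needs $\Omega(d\min\{\sqrt{n/d},\log^{1/3}n,d^{1/3}\})$ extra measurements. Third, we prove that this many always suffice. Finally, we show that one random design, chosen without knowing the items, attains the bound in expectation for all item sets.

## 2 Preliminaries

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be a finite spanning set. Measuring $x\in\mathcal X$ returns $x^\top\theta$ plus independent standard Gaussian noise.

**Definition 1 (Designs).** A *design* is a vector $w\in[0,\infty)^{\mathcal X}$. Its *size* is $|w|=\sum_xw_x$ and its information matrix is $A(w)=\sum_xw_xxx^\top$. A design is *exact* if its entries are integers.

Under an exact design $\kappa$, the least squares error has law $N(0,A(\kappa)^{-1})$.

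**Definition 2 (Gaussian-width criterion).** For a nonempty bounded $V\subset\mathbb R^d$ and $A\succ0$, let
$$W(A)=\mathbb E_{\eta\sim N(0,I)}\sup_{v\in V}v^\top A^{-1/2}\eta .$$
Set $W(A)=\infty$ for singular $A$, and write $W(w)=W(A(w))$.

**Example 1.** For a set of items $\mathcal Z$, the choice $V=\mathcal Z-\mathcal Z$ gives the objective $\gamma(\mathcal Z)=\min_{|\lambda|=1}W(\lambda)^2$ of the fixed budget algorithm in [1]. Their complexity $\gamma^*$ corresponds to $V=\{(z_*-z)/\theta^\top(z_*-z):z\ne z_*\}$, where $z_*$ is the best item.

**Example 2.** By the symmetry of $\eta$, we have $W(A)=\mathbb E\,h(A^{-1/2}\eta)$ for the seminorm $h(\theta)=\frac12\sup_{v,v'\in V}(v-v')^\top\theta$. Every seminorm arises in this way. So $W$ is the expected estimation error in an arbitrary seminorm.

**Definition 3 (Rounding threshold).** An integer $N$ is *admissible* for $(d,\epsilon)$ if the following holds for all $\mathcal X$, $V$ and $\lambda$ with $|\lambda|=1$: some exact design $\kappa$ of size $N$ satisfies $W(\kappa)^2\le(1+\epsilon)W(N\lambda)^2$. Let $q_d(\epsilon)$ be the least integer from which on every $N$ is admissible.

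Since $W(tw)=W(w)/\sqrt t$, a relative loss in width can be restated as a number of extra measurements. We use the latter form.

## 3 Review of the Gaussian-Width Criterion

The design problem of the fixed confidence algorithm in [1] is to minimize
$$\tau(\lambda;\mathcal Z)=W(\lambda)^2+2\log(1/\delta)\max_{z,z'\in\mathcal Z}\|z-z'\|^2_{A(\lambda)^{-1}},\qquad V=\mathcal Z-\mathcal Z.$$
Its convexity for general $\mathcal X$ is conjectured after Theorem 4 of [1].

**Theorem 1 (Convexity).** *For every $V$, the function $W$ is smooth, convex and nonincreasing on the positive definite cone. Consequently $\tau(\cdot\,;\mathcal Z)$ is convex for all $\mathcal X$ and $\mathcal Z$.*

Monotonicity is all that the existing rounding argument uses. We record that argument in additive form.

**Proposition 1 (Spectral rounding [11, 4]).** *For every design $w$ there is an exact design $\kappa$, supported within the support of $w$, with $A(\kappa)\succeq A(w)$ and $|\kappa|\le|w|+2\sqrt{d|w|}+d+1$.*

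This gives the bound $q_d(\epsilon)=O(d/\epsilon^2)$ used in [1]. Any improvement must allow some directions to be estimated less accurately than under $w$.

## 4 Towards the true cost of rounding

For real $n\ge d$, define
$$r(d,n)=d\cdot\min\big\{(n/d)^{1/2},\ (\log n)^{1/3},\ d^{1/3}\big\}.$$

**Theorem 2 (Lower bound for every rounding procedure).** *There is a universal $c>0$ such that the following holds for all $n\ge d\ge2$. There exist $\mathcal X\subset\{e_i\}\cup\{e_i\pm e_j\}$, a finite symmetric set $V$ spanning $\mathbb R^d$, and a design $w$ of size $n$, such that every exact design $\kappa$ with $W(\kappa)\le W(w)$ has*
$$|\kappa|\ge n+c\,r(d,n).$$

The instance contains order $d/k$ blocks of dimension $2k$, each receiving $k^2$ measurements. The norm on a block is Euclidean with respect to a slightly tilted ellipsoid. A continuous design matches the tilt, but every exact design misses it by a relative amount of order $k^{-1/2}$ in many directions.

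This mismatch hardly changes the typical error of a block. However, at deviations of probability $\exp(-Ck^{3/2})$ it is as harmful as discarding order $k^{3/2}$ measurements. We arrange for the width to depend on the blocks only through such deviations, which is possible when $k^{3/2}\lesssim\min\{\log n,d\}$. The blocks then waste order $d\sqrt k$ measurements in total.

## 5 A Matching Rounding Procedure

**Theorem 3 (Upper bound).** *There is a universal $C$ such that the following holds for all $n\ge d\ge2$ and all $\mathcal X$ and $V$. For every design $w$ with $|w|\le n$ and $A(w)\succ0$, there is an exact design $\kappa$ with*
$$W(\kappa)\le W(w)\qquad\text{and}\qquad|\kappa|\le n+C\,r(d,n).$$

The procedure removes one binary digit of the weights at a time. Let $p$ be of order $\min\{\log n,d\}$.

> **Algorithm 1: Removing one binary digit.**
>
> **Input:** a design $a$ with half-integer weights.
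>
> 1. Sort the vectors of non-integer weight by decreasing leverage $x^\top A(a)^{-1}x$.
> 2. For powers of two $m$, decreasing to order $dp^{2/3}$, move the weights of index above $m$ until fewer than $m$ of them are fractional. Move in directions of low curvature, and add a small correction design so that $W$ does not increase.
> 3. Apply Proposition 1 to the correction design and the remaining fractional weights.

Stopping step 2 at $m$ costs $O(d+pd^2/m)$ measurements in corrections, and step 3 then costs $O(\sqrt{dm})$. These balance at $m=dp^{2/3}$, which explains the exponent $1/3$.

**Corollary 1.** *There is a universal $\epsilon_0>0$ such that, for all $d\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$q_d(\epsilon)=\Theta\Big(\frac d\epsilon\min\Big\{\frac1\epsilon,\ \log^{1/3}\frac d\epsilon,\ d^{1/3}\Big\}\Big).$$

Thus the threshold in [1] is optimal for the width when $\epsilon\gtrsim(\log d)^{-1/3}$. When $\epsilon$ is polynomially small in $d$, it can be reduced by a polynomial factor.

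**Corollary 2.** *Under the assumptions of Theorem 3, there is a random exact design $\kappa$ of size at most $n+Cr(d,n)$, whose law depends only on $\mathcal X$, $w$ and $n$, such that $\mathbb E\,W(\kappa)\le W(w)$ for every $V$.*

## 6 Discussion and Prior Art

**Gaussian-Width Designs:** Convexity was proved for diagonal information matrices in [1, 5]. To our knowledge, the best earlier rounding guarantee for a general Gaussian width is that of Allen-Zhu et al. [4], which is also the one invoked in the recent work [6]. We know of no earlier lower bound for this criterion.

**Classical Criteria:** Nikolov et al. [7] proved that order $d/\epsilon$ measurements suffice for A-optimal design with repetitions, and that order $d/\epsilon^2$ are needed for E-optimal design. See [8, 10] for other approaches and for D-optimal design, and [9] for the Schatten norms in between. These criteria depend only on eigenvalues. Theorem 3 allows any norm, including polyhedral norms with exponentially many facets. Theorem 2 shows that this generality has an unbounded cost relative to A-optimal design.

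**Discrepancy and Matrix Concentration:** Several ingredients of the upper bound are borrowed.

- Rounding digit by digit is due to Lovász, Spencer and Vesztergombi [15].
- Reis and Rothvoss [12] used repeated partial coloring for sparsification.
- Choosing each step from the Hessian of a potential follows Pesenti and Vladu [14].
- Restricting to a subspace of small Frobenius norm is the idea of Bansal, Jiang and Meka [13].

Our moment inequality (Lemma 6) is in the spirit of [16, 17]. In those results the gain comes from a small covariance of the matrix entries. That parameter need not be small here, and we need the sharp dependence on the order of the moment, so we give a direct proof.

**Scope:** Theorem 3 is an existence result, and we do not bound the running time of Algorithm 1. It controls the width, but not the worst-case variance term in $\tau$. For constant $\epsilon$, our results leave the order of the sample complexity bounds in [1] unchanged. They determine how closely a finite experiment can approach the continuous optimum.

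## References

[1] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. arXiv:2006.11685, 2020.

[2] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[3] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.

[4] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. Mathematical Programming, 2021.

[5] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.

[6] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[7] A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. SODA, 2019.

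[8] L. C. Lau, H. Zhou. A local search framework for experimental design. arXiv:2010.15805, 2020.

[9] L. C. Lau, R. Wang, H. Zhou. Experimental design for any p-norm. arXiv:2305.01942, 2023.

[10] L. C. Lau, R. Wang, H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

[11] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM Journal on Computing, 2012.

[12] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.

[13] N. Bansal, H. Jiang, R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. STOC, 2023.

[14] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. SODA, 2023.

[15] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European Journal of Combinatorics, 1986.

[16] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Inventiones Mathematicae, 2023.

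[17] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. STOC, 2025.

[18] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] D. Nualart. *The Malliavin Calculus and Related Topics.* Springer, 2006.

## A Outline and Notation

Section B proves Theorem 1, and Section C proves Theorem 2. Section D proves Theorem 3 and the corollaries. Section E contains the moment inequality and the proof of Proposition 1.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Unnumbered constants $c,C$ are universal and may change between lines. The vector $g$ is standard Gaussian with density $\varphi$, and $\partial_a^*=g_a-\partial_a$. This operator maps the Hermite chaos of degree $k$ to that of degree $k+1$, with norm at most $\sqrt{k+1}$.

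We use the seminorm $h$ of Example 2 and assume $h\not\equiv0$, since otherwise the upper bounds are trivial. To *whiten* at $A$ means to replace each $x$ by $A^{-1/2}x$ and $h$ by $h(A^{-1/2}\cdot)$. This preserves the width of every design and sends $A$ to $I$.

## B Proof of Theorem 1

Since $h$ is convex and Lipschitz, its distributional Hessian $\nabla^2h$ is a tempered measure with positive semidefinite values. Let $\mu=\varphi\,\nabla^2h$. For every polynomial $Q$, integration by parts gives
$$\int Q\,d\mu_{ab}=\mathbb E[h(g)\,\partial_a^*\partial_b^*Q].\tag{1}$$

**Lemma 1.** *For symmetric $E$,*
$$DW(I)[E]=-\tfrac12\int\langle E,d\mu\rangle,\qquad D^2W(I)[E,E]=\int\big\langle\tfrac34E^2+\tfrac14Egg^\top E,\ d\mu\big\rangle .$$

*Proof.* We have $W(I+tE)=\det(I+tE)^{1/2}\,\mathbb E[h(g)e^{-tg^\top Eg/2}]$, so $W$ is smooth. With $\xi=g^\top Eg-\operatorname{tr}E$, its first two derivatives at $t=0$ are
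$$-\tfrac12\mathbb E[h\,\xi]\qquad\text{and}\qquad\mathbb E\big[h\,(\tfrac14\xi^2-\tfrac12\operatorname{tr}E^2)\big].$$
For a constant symmetric matrix $S$, direct computation gives
$$\sum_{a,b}\partial_a^*\partial_b^*S_{ab}=g^\top Sg-\operatorname{tr}S,\qquad\sum_{a,b}\partial_a^*\partial_b^*\big[(Eg)_a(Eg)_b\big]=\xi^2-3\|Eg\|^2+\operatorname{tr}E^2 .$$
Apply (1), taking $S=E$ and $S=E^2$. ∎

*Proof of Theorem 1.* After whitening, Lemma 1 shows that $D^2W[E,E]\ge0$ for all $E$, and that $DW[E]\le0$ for $E\succeq0$. Since $W\ge0$, the function $W^2$ is convex too. Each map $A\mapsto v^\top A^{-1}v$ is convex, and $A(\lambda)$ is linear in $\lambda$. Hence $\tau$ is convex. ∎

## C Proof of Theorem 2

The first lemma supplies the tilt that exact designs cannot match.

**Lemma 2.** *There are universal $c_0\in(0,1]$ and $C_0$ such that, for every $k\ge2$, some $U\in[-1,1]^{k\times k}$ satisfies $\|U\|\le C_0\sqrt k$ and*
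$$\|Y-\alpha U\|_*\ge c_0k^{3/2}\qquad\text{for all }Y\in\mathbb Z^{k\times k},\ \alpha\in[\tfrac12,2].$$

*Proof.* Draw the entries of $U$ independently and uniformly from $[-1,1]$. For large $C_0$, the norm bound holds with probability greater than $1/2$ [20, Theorem 4.4.5].

Urysohn's inequality [19] states that a convex body $K\subset\mathbb R^N$ satisfies
$$\big(\operatorname{vol}K/\operatorname{vol}B_2^N\big)^{1/N}\le\mathbb E\sup_{y\in K}\langle g,y\rangle\big/\mathbb E\|g\|.$$
A $k\times k$ Gaussian matrix has expected operator norm at most $2\sqrt k$. Therefore the unit ball of the nuclear norm has volume at most $(Ck^{-3/2})^{k^2}$.

For fixed $\alpha\in[\frac12,2]$, the matrix $\alpha U$ modulo $\mathbb Z^{k\times k}$ has density at most $2^{k^2}$. So it lies within nuclear distance $2c_0k^{3/2}$ of an integer matrix with probability at most $(Cc_0)^{k^2}$. Take a union bound over a $c_0$-net of $[\frac12,2]$. For small $c_0$ the total probability is below $1/2$. Since $\|U\|_*\le k^{3/2}$, the bound extends from the net to all $\alpha$. ∎

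The second lemma shows that, far in the tail, an uneven design is worse than a smaller even one.

**Lemma 3.** *Let $k\ge4$, $\alpha\in[\frac12,2]$, $0<\beta\le\frac18$ and $z^2\ge16k/\beta$. For independent $g',g''\sim N(0,I_k)$,*
$$\mathbb P\Big(\frac{\|g'\|^2}{\alpha-\beta}+\frac{\|g''\|^2}{\alpha+\beta}\ge z^2\Big)\ge\mathbb P\Big(\frac{\|g'\|^2+\|g''\|^2}{\alpha-\beta/4}\ge z^2\Big).$$

*Proof.* Let $R=\|g'\|^2+\|g''\|^2$ and $u=\|g'\|^2/R$. These are independent, and $u$ has density proportional to $(u(1-u))^{k/2-1}$. Integrating over $[\frac34,\frac78]$ gives $\mathbb P(u\ge\frac34)\ge\frac18(7/16)^{k/2}\ge e^{-k}$. On this event, Jensen's inequality shows that the quadratic form on the left is at least $R/(\alpha-\beta/2)$.

The log-density of $R$ has derivative at most $-1/4$ on $[4k,\infty)$, and $(\alpha-\beta/2)z^2\ge4k$. Hence
$$\mathbb P\big(R\ge(\alpha-\beta/2)z^2\big)\ge e^{\beta z^2/16}\,\mathbb P\big(R\ge(\alpha-\beta/4)z^2\big).$$
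Finally, $\beta z^2/16\ge k$. ∎

*Proof of Theorem 2.* Let $k=\lfloor c_1\min\{n/d,(\log n)^{2/3},d^{2/3}\}\rfloor$, where $c_1$ is a small universal constant. Let $k_0$ be a large universal constant.

**Step 1: Small $k$.** If $k<k_0$, then $r(d,n)=O(d)$. Take $\mathcal X=\{e_1,\dots,e_d\}$ and $h(\theta)=\max\{|\theta_1|,\zeta\max_{i>1}|\theta_i|\}$. Give $e_1$ weight $n-\frac14$ and spread the remainder evenly. For small $\zeta>0$ we have $W(w)<\sqrt{2/\pi}/\sqrt{n-1/2}$.

A design of no larger width has $\kappa_1>n-\frac12$. If it is exact, it also has $\kappa_i\ge1$ for each $i>1$. Thus $|\kappa|\ge n+d/4$. From now on assume $k\ge k_0$.

**Step 2: The instance.** Split the coordinates into $L=\lfloor d/4k\rfloor\ge d/8k$ blocks of dimension $2k$ and a remainder of dimension $d_0\ge d/2$.

In each block, with basis $e_1,\dots,e_k,f_1,\dots,f_k$, the measurements are $e_i\pm f_j$. Give them weights $(1\pm U_{ij})/2$, with $U$ from Lemma 2. Each block then has size $k^2$ and information matrix
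$$A_*=kI+\tilde U,\qquad\tilde U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.$$
In the remainder, the measurements are the coordinate vectors. They share the weight $n_0=n-Lk^2\ge3n/4$ equally. This defines $w$.

Write $\theta=(\theta_0,\theta_1,\dots,\theta_L)$, with $\theta_0$ the remainder. For $t>0$ let
$$h(\theta)=\max\Big\{t\sqrt{n_0/d_0}\,\|\theta_0\|,\ \max_{1\le b\le L}\|A_*^{1/2}\theta_b\|\Big\}.$$
Then $W(w)=\mathbb E\max\{G,H\}$, where $G=t\|g_0\|$ and $H=\max_{b\ge1}\|g_b\|$ for independent standard Gaussian vectors $g_b$.

The ratio $\mathbb E[H\mathbf 1\{H\ge G\}]/W(w)$ is continuous in $t$, with limit $1$ at zero and $0$ at infinity. Choose $t$ so that it equals $\nu:=Lk^2/n$. For any $a_0,\dots,a_L\ge0$, evaluating a weighted maximum at the index of the unweighted maximum gives
$$\mathbb E\max\Big\{a_0G,\max_ba_b\|g_b\|\Big\}\ge W(w)\Big[(1-\nu)a_0+\frac\nu L\sum_{b=1}^La_b\Big].\tag{2}$$

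**Step 3: The width is decided in the tails.** Put $\beta=c_0/(8\sqrt k)$, $s^2=16k/\beta$ and $\omega=e^{-256s^2}$. We claim that
$$s\,\mathbb P(\|g_1\|\le2s)^{L/2}\,\mathbb P(G\le2s)\le e^{-k/2}\,\nu W(w).\tag{3}$$
A one-dimensional tail bound gives $\mathbb P(\|g_1\|\ge16s)\ge\omega$. Since $s^2=O(k^{3/2})$, a small $c_1$ ensures that $n\ge k^3\omega^{-3}$ and $e^{-d_0/2}\le\omega e^{-k/2}$. Also,
$$\nu W(w)=\mathbb E[H\mathbf 1\{H\ge G\}]\ge4s\,\mathbb P(H\ge4s)\,\mathbb P(G\le4s).\tag{4}$$

If $L\omega\ge k$, then $\mathbb P(\|g_1\|\le2s)^{L/2}\le e^{-k/2}$ and $\mathbb P(H\ge4s)\ge1/2$. So (4) gives (3).

Otherwise $\nu<k^3/(\omega n)\le\omega^2$. We show that this forces $t\sqrt{d_0}\ge8s$. If not, then $\mathbb EG\le8s$ and $\mathbb P(G\le16s)\ge1/2$. With $I_0=\mathbb E[H\mathbf 1\{H\ge16s\}]\ge16s\omega$, we would get
$$\nu\ge\frac{I_0/2}{24s+I_0}\ge\frac\omega5>\omega^2,$$
a contradiction. Hence $x=2s/t$ is at most $\sqrt{d_0}/4$. A change of variables gives
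$$\mathbb P(\|g_0\|\le2x)\ge2^{d_0}e^{-3x^2/2}\,\mathbb P(\|g_0\|\le x)\ge e^{d_0/2}\,\mathbb P(\|g_0\|\le x).$$
Together with (4) and $\mathbb P(H\ge4s)\ge\omega$, this proves (3).

**Step 4: Exact designs are uneven.** Let $\kappa$ be exact, with $A(\kappa)\succ0$ and $|\kappa|\le2n$. Suppose it makes $N_0$ measurements in the remainder and $N_b$ in block $b$. Let $A_b$ be its information matrix in block $b$, and put
$$M_b=A_*^{-1/2}A_bA_*^{-1/2},\qquad\alpha_b=\operatorname{tr}(M_b)/2k.$$
For $k\ge k_0$ we have $\|\tilde U\|\le k/2$, so $kA_*^{-1}\preceq I-\tilde U/k+2\tilde U^2/k^2$. Each measurement $x$ in a block has $\|x\|^2=2$ and $|x^\top\tilde Ux|\le2$. Thus $x^\top A_*^{-1}x\le\frac2k(1+C/k)$, and
$$\alpha_b\le(1+C/k)\,N_b/k^2.\tag{5}$$

Call block $b$ *moderate* if $\alpha_b\in[\frac12,2]$. The off-diagonal $k\times k$ block of $A_b$ has integer entries. For a moderate block, Lemma 2 and $\|A_*\|\le2k$ therefore give
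$$\|M_b-\alpha_bI\|_*\ge\|A_b-\alpha_bA_*\|_*/2k\ge c_0\sqrt k/2 .$$
Let $\alpha_b\pm\beta'$ be the means of the $k$ largest and the $k$ smallest eigenvalues of $M_b$. The total absolute deviation of the eigenvalues from a median is $2k\beta'$. Their total absolute deviation from the mean is at most twice that. Hence $\beta'\ge\beta$.

**Step 5: Symmetrization.** The width is convex by Theorem 1. It is also invariant under orthogonal conjugation of any one $M_b$, and of the information matrix of the remainder. So averaging over conjugates cannot increase it.

If at least half of the blocks are moderate, call the moderate blocks *treated*. Otherwise no block is treated. Make the following replacements.

- For a treated block, replace $M_b$ by $\operatorname{diag}((\alpha_b-\beta)I_k,(\alpha_b+\beta)I_k)$. This is an average of conjugates because $\beta\le\beta'$.
- For any other block, replace $M_b$ by $\alpha_bI$.
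- In the remainder, spread the weight $N_0$ evenly.

Let $Z$ be the $h$-norm of the Gaussian error after these replacements, so that $W(\kappa)\ge\mathbb EZ$. Set $a_0=(N_0/n_0)^{-1/2}\ge1/2$. Set $a_b=(\alpha_b-\beta/4)^{-1/2}$ for treated blocks and $a_b=\alpha_b^{-1/2}$ for the others. Let $Z'=\max\{a_0G,\max_ba_b\|g_b\|\}$.

If no block is treated, then $Z$ and $Z'$ have the same law. Otherwise, Lemma 3 and independence show that $\max\{Z,s\}$ stochastically dominates $Z'$. Then $\mathbb EZ\ge\mathbb EZ'-s\,\mathbb P(Z\le s)$. There are at least $L/2$ treated blocks, and each has error at least $\|g_b\|/2$. So $s\,\mathbb P(Z\le s)$ is at most the left side of (3). In both cases, (2) gives
$$\frac{W(\kappa)}{W(w)}\ge(1-\nu)a_0+\frac\nu L\sum_ba_b-\nu e^{-k/2}.\tag{6}$$

**Step 6: Counting measurements.** We have $\alpha^{-1/2}\ge\frac32-\frac\alpha2$ for all $\alpha>0$, with slack at least $0.16$ outside $[\frac12,2]$. Let $\beta_b=\beta/8$ if block $b$ is treated or is not moderate, and $\beta_b=0$ otherwise. At least half of the blocks have $\beta_b=\beta/8$. Moreover,
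$$a_0\ge\frac32-\frac{N_0}{2n_0},\qquad a_b\ge\frac32-\frac{N_b}{2k^2}-\frac Ck+\beta_b .$$
The second bound follows from (5) when $N_b\le4k^2$, and its right side is negative otherwise. Substituting into (6), for $k\ge k_0$,
$$\frac{W(\kappa)}{W(w)}\ge1-\frac{|\kappa|-n}{2n}+\nu\Big(\frac\beta{16}-\frac Ck-e^{-k/2}\Big)\ge1-\frac{|\kappa|-n}{2n}+\frac{\nu\beta}{32}.$$

So every exact design of size at most $n+Lk^2\beta/32$ has $W(\kappa)\ge(1+\nu\beta/64)W(w)$. Here $Lk^2\beta\ge cd\sqrt k\ge c\,r(d,n)$. Finally, approximate $h$ within a factor $1+\nu\beta/128$ by a polyhedral norm. This makes $V$ finite and keeps $W(\kappa)>W(w)$. ∎

## D Upper Bound Proofs

### D.1 Curvature of the width

The next lemma is the main step. It finds a large subspace of weight changes whose second-order cost is repaid, to first order, by a cheap correction $B$.

**Lemma 4.** *There are universal $C_1,C_2$ with the following property. Let $1\le p\le d$ be an integer. Let $A,A_G\succ0$, $x_1,\dots,x_m\in\mathbb R^d$ and $s_1,\dots,s_m>0$ satisfy*
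$$\sum_is_i^2x_ix_i^\top\preceq A\qquad\text{and}\qquad x_i^\top A_G^{-1}x_i\le d\ \text{ for all }i.$$
*Define*
$$E(u)=\sum_iu_is_ix_ix_i^\top,\qquad B=\sum_is_i^2\,(x_i^\top A^{-1}x_i)\,x_ix_i^\top+\frac{pd^2}mA_G .$$
*Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $A^{-1}B$. Assume that $p=d$ or $p\ge C_1\log(d\chi)$. Then there are at least $m/2$ orthonormal vectors $u^j\in\mathbb R^m$ such that*
$$\sum_jD^2F(A)[E(u^j),E(u^j)]\le-C_2\,DF(A)[B]\tag{7}$$
*holds for $F=W$ and for every function of the form $F(A)=(x^\top A^{-1}x)^p$.*

*Proof.* Whiten so that $A=I$.

**Step 1: The subspace.** We have $\|B^{-1/2}E(u)\|_F^2=u^\top\Gamma u$, where
$$\Gamma_{ii'}=s_is_{i'}(x_i^\top B^{-1}x_{i'})(x_i^\top x_{i'}).$$
The first term of $B$ gives $\operatorname{tr}\Gamma\le d$. The second gives $x_i^\top B^{-1}x_i\le m/(pd)$. Since $\sum_is_i^2\|x_i\|^2\le d$, also $\operatorname{tr}\Gamma\le m/p$.

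Let the $u^j$ be orthonormal eigenvectors of $\Gamma$ for all eigenvalues at most
$$v^2:=\min\{2d/m,\ 2/p\}.$$
There are at least $m/2$ of them. Put $E_j=E(u^j)$ and $T_j=B^{-1/2}E_j$.

For any $S\succeq0$, completing the $u^j$ to an orthonormal basis shows that $\sum_jE_jSE_j\preceq\sum_is_i^2(x_i^\top Sx_i)x_ix_i^\top$. Taking $S=I$ and $S=B^{-1}$, we obtain $\sum_jE_j^2\preceq B$ and
$$\sum_jT_jT_j^\top\preceq I,\qquad\sum_jT_j^\top T_j\preceq\frac m{pd}I,\qquad\sum_j\langle T_j,Z\rangle^2\le v^2\|Z\|_F^2\ \text{ for all }Z.\tag{8}$$

**Step 2: Powers of variances.** Let $F(A)=(x^\top A^{-1}x)^p$ with $x\ne0$. Then $-DF(I)[B]=p\|x\|^{2p-2}x^\top Bx$, and
$$\sum_jD^2F(I)[E_j,E_j]=2p\|x\|^{2p-2}\sum_j\|E_jx\|^2+p(p-1)\|x\|^{2p-4}\sum_j(x^\top E_jx)^2 .$$
The first sum is at most $x^\top Bx$. By (8) with $Z=B^{1/2}xx^\top$, the second is at most $v^2\|x\|^2x^\top Bx$. So (7) holds with constant $2+pv^2\le4$.

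**Step 3: Reduction for the width.** Let $M(g)=\sum_jT_jgg^\top T_j^\top$, and let $\mu_B=\langle B,\mu\rangle$, a nonnegative measure. Lemma 1 gives $-DW(I)[B]=\frac12\int d\mu_B$ and
$$\sum_jD^2W(I)[E_j,E_j]\le\int\big(\tfrac34+\tfrac14\|M(g)\|\big)\,d\mu_B .$$
It remains to prove that $\int\|M\|\,d\mu_B\le C\int d\mu_B$.

**Step 4: The case $p=d$.** By (8), $\|M(g)\|\le v^2\|g\|^2\le2\|g\|^2/d$. The measure $\langle B,\nabla^2h\rangle$ is homogeneous of degree $-1$. Its integral against $e^{-t\|g\|^2/2}$ is therefore proportional to $t^{-(d-1)/2}$. Differentiating at $t=1$ gives $\int\|g\|^2d\mu_B=(d-1)\int d\mu_B$, which suffices.

**Step 5: The case $p\ge C_1\log(d\chi)$.** Apply Lemma 6 with $q=2p$, $\sigma=1$ and $\varsigma^2=m/(pd)$. Since $pv^2\le2$ and $p\varsigma^2v^2\le2$, it gives $\mathbb E\operatorname{tr}M^{2p}\le dK^{2p}$ for a universal $K$.

Let $Q=\operatorname{tr}(M/eK)^p$. This is a nonnegative polynomial of degree at most $2p$, with
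$$\|M\|\le eK(1+Q)\qquad\text{and}\qquad(\mathbb EQ^2)^{1/2}\le de^{-p}.$$
The Lipschitz constant of $h$ is at most $\sqrt{\pi/2}\,W(I)$. So the Gaussian Poincaré inequality gives $(\mathbb Eh^2)^{1/2}\le2W(I)$. By (1) in an eigenbasis of $B$ and Cauchy–Schwarz,
$$\int Q\,d\mu_B\le2W(I)\operatorname{tr}(B)\,(2p+2)\,de^{-p}.$$
By homogeneity, $\int\operatorname{tr}d\mu=-2DW(I)[I]=W(I)$. Hence $\int d\mu_B\ge\lambda_{\min}(B)W(I)$, and
$$\int Q\,d\mu_B\le4(p+1)d^2\chi e^{-p}\int d\mu_B\le\int d\mu_B$$
for large $C_1$. Thus $\int\|M\|\,d\mu_B\le2eK\int d\mu_B$. ∎

### D.2 Removing one binary digit

**Lemma 5.** *There are universal $C_3,C_4$ with the following property. Let $a$ be a design with half-integer entries, with $A(a)\succ0$, and with support $\mathcal S$ of size at most $d^2$. Let $p\le d$ be an integer with $p=d$ or $p\ge C_3\log(d|a|)$. Then some exact design $a'$ supported in $\mathcal S$ satisfies*
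$$A(a')\succ0,\qquad W(a')\le W(a),\qquad|a'|\le|a|+C_4\,dp^{1/3}.$$

*Proof.*

**Step 1: Setup.** For $x\in\mathcal S$, let $\ell_x=x^\top A(a)^{-1}x$. We may discard $x=0$, and then $0<\ell_x\le2$. List the vectors of non-integer weight as $x_1,\dots,x_N$, with leverages $\ell_1\ge\dots\ge\ell_N$. Then $\sum_i\ell_i\le2d$.

By the Kiefer–Wolfowitz theorem [18], some design on $\mathcal S$ of size one has an information matrix $A_G$ with $x^\top A_G^{-1}x\le d$ for all $x\in\mathcal S$.

We maintain a design $\lfloor a\rfloor+y+z$ with information matrix $A$. Here $y\in[0,1]^N$ starts at $(\frac12,\dots,\frac12)$, and the correction $z\in[0,\infty)^{\mathcal S}$ starts at $0$. The invariants are
$$\sum_iy_i=\frac N2,\qquad A\succ0,\qquad W(A)\le W(a),\qquad P(A):=\sum_{x\in\mathcal S}\Big(\frac{x^\top A^{-1}x}{\ell_x}\Big)^p\le|\mathcal S|.\tag{9}$$
Our assumption on $p$ gives $|\mathcal S|^{1/p}\le e$. So (9) implies $x^\top A^{-1}x\le e\ell_x\le2e$ on $\mathcal S$, and hence $A\succeq A_G/2e$. In particular, (9) defines a closed set.

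We measure progress by
$$\Phi(y)=\sum_i\big[y_i\log y_i+(1-y_i)\log(1-y_i)\big].$$

**Step 2: The stages.** Let $m_0$ be the least power of two that is at least $\max\{16,dp^{2/3}\}$. Run one stage for each power of two $m\in[m_0,N)$, in decreasing order. We show by induction that stage $m$ leaves fewer than $m$ fractional $y_i$ with $i>m$.

Let $(\bar y,\bar z)$ be the state at the start of stage $m$, and let $I_m=\{i>m:0<\bar y_i<1\}$. By induction, $|I_m|\le3m$. Consider the states that satisfy (9), agree with $\bar y$ outside $I_m$, and obey
$$|z|-|\bar z|\le K_m\big(\Phi(y)-\Phi(\bar y)\big),\qquad K_m=32C_2\Big(\ell_m+\frac{pd^2}{m^2}\Big).\tag{10}$$
These states form a nonempty compact set. Stage $m$ outputs one that maximizes $\Phi$.

The stage increases $\Phi$ by at most $3m\log2$. Also $m\ell_m\le2\sum_{m/2<i\le m}\ell_i$. So at all times
$$|z|\le C\sum_m\Big(m\ell_m+\frac{pd^2}m\Big)\le C\Big(d+\frac{pd^2}{m_0}\Big)\le Cdp^{1/3}.\tag{11}$$

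**Step 3: The maximizer has few fractional coordinates.** Suppose that at the maximizer some $J\subset I_m$ consists of $m$ fractional coordinates. We apply Lemma 4 to these vectors with $s_i^2=y_i(1-y_i)$.

The matrix $B$ of that lemma equals $A(b)$ for a design $b$ on $\mathcal S$ of size
$$|b|=\sum_{i\in J}s_i^2\,x_i^\top A^{-1}x_i+\frac{pd^2}m\le\min\Big\{m\ell_m+\frac{pd^2}m,\ d+d^3\Big\}.$$
Since $m\le d^2$ and $xx^\top\preceq dA_G$ on $\mathcal S$, we have
$$A_G\preceq B\preceq d|b|A_G\qquad\text{and}\qquad A_G/2e\preceq A\preceq d(|a|+|z|)A_G .$$
By (11), $p\le d$ and $|a|\ge d/2$, it follows that $\chi\le(d|a|)^C$. So Lemma 4 applies when $C_3$ is large.

Let $g_W=-DW(A)[B]$ and $g_P=-DP(A)[B]$. Both are positive because $B\succ0$. The quadratic form
$$u\mapsto\frac{D^2W(A)[E(u),E(u)]}{g_W}+\frac{D^2P(A)[E(u),E(u)]}{g_P}$$
is a sum of two positive semidefinite forms. Its trace on the span of the $u^j$ is at most $2C_2$.

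Within that span, impose four linear conditions on $u$. Require the derivatives of $\sum_iy_i$, $W$, $P$ and $\Phi$ to vanish in the direction $(s_iu_i)_{i\in J}$. The remaining subspace has dimension at least $m/2-4\ge m/4$. It therefore contains a unit vector $u$ at which the form is at most $8C_2/m$.

For small $t>0$, update
$$y_i\leftarrow y_i+t\,s_iu_i\quad(i\in J),\qquad z\leftarrow z+\frac{8C_2t^2}m\,b .$$
The change in $W$ is at most $-4C_2g_Wt^2/m+O(t^3)$, which is negative. The same holds for $P$, so (9) is preserved.

Since $\partial_i^2\Phi=s_i^{-2}$, the increase in $\Phi$ is $t^2/2+O(t^3)\ge t^2/4$. The increase in $|z|$ is at most $K_mt^2/4$, so (10) is preserved too. This contradicts maximality and completes the induction.

**Step 4: Finishing.** After the last stage, at most $2m_0$ coordinates of $y$ are fractional. This also holds when there are no stages. Together with $z$, these coordinates form a design of size at most $Cdp^{2/3}$. Round it by Proposition 1, at an extra cost of at most $Cdp^{1/3}$. The information matrix can only increase, so the width cannot. Adding (11) proves the lemma. ∎

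### D.3 Main results

*Proof of Theorem 3.* Proposition 1 gives the bound $C\sqrt{nd}$. It remains to prove the bound $Cd\min\{\log n,d\}^{1/3}$.

Replace $w$ by a basic optimal solution of the linear program $\min\{|w'|:w'\ge0,\ A(w')=A(w)\}$. Its support has size at most $d(d+1)/2\le d^2$. Choose $j_0$ with $d^2\le2^{j_0}<2d^2$, and round each positive weight up to a multiple of $2^{-j_0}$. This adds at most $1$ to the size.

Let $\bar n=n+1+2C_4d^{4/3}$ and $p=\min\{d,\lceil C_3\log(2d^3\bar n)\rceil\}$. Then $p\le C\min\{\log n,d\}$.

For $j=j_0,\dots,1$, multiply the current design by $2^{j-1}$, apply Lemma 5, and divide by $2^{j-1}$. The weights become multiples of $2^{1-j}$. By homogeneity the width does not increase, and the size grows by at most $2^{1-j}C_4dp^{1/3}$. The size never exceeds $\bar n$, so the lemma applies at every step. The final design is exact and has size at most $n+1+2C_4dp^{1/3}$. ∎

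*Proof of Corollary 1.* Let $n=N/(1+\epsilon)$. Then $N=n+\epsilon n$ and $(1+\epsilon)W(N\lambda)^2=W(n\lambda)^2$. Suppose $n\ge d$. Extra measurements never increase the width, so Theorem 3 makes $N$ admissible when $Cr(d,n)\le\epsilon n$. Theorem 2 makes it inadmissible when $cr(d,n)>\epsilon n$.

Let $\psi$ be the minimum in the corollary, and write $n=Kd\psi/\epsilon$. Then
$$\frac{r(d,n)}{\epsilon n}=\frac{\min\{\sqrt{K\psi/\epsilon},\ \log^{1/3}n,\ d^{1/3}\}}{K\psi}.$$
For $K\ge1$ we have $\log n\le\log K+2\log(d/\epsilon)$, so this ratio is $O(K^{-1/2})$. For $\sqrt\epsilon\le K\le1$ we have $n\ge d$ and $\log n\ge\frac12\log(d/\epsilon)$, so the ratio is $\Omega(K^{-1/2})$.

Hence $N$ is admissible whenever $K$ exceeds a large constant. It is inadmissible for $K\in[K_0/2,K_0]$, where $K_0$ is a small constant and $\epsilon_0=K_0^2/4$. That range of $K$ contains an integer $N$. ∎

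*Proof of Corollary 2.* Let $\mathcal K$ be the finite set of nonsingular exact designs of size at most $n+Cr(d,n)$. Seminorms form a convex cone, and $W$ is linear in $h$. So the vectors $(W(\kappa)-W(w))_{\kappa\in\mathcal K}$ form a convex cone as $h$ varies. By Theorem 3, this cone misses the open positive orthant. A separating hyperplane gives a probability vector $\pi$ with $\sum_\kappa\pi_\kappa W(\kappa)\le W(w)$ for every $h$. ∎

## E Technical Lemmas

**Lemma 6.** *Let $T_j$ be finitely many real $d\times d$ matrices satisfying*
$$\sum_jT_jT_j^\top\preceq\sigma^2I,\qquad\sum_jT_j^\top T_j\preceq\varsigma^2I,\qquad\sum_j\langle T_j,Z\rangle^2\le v^2\|Z\|_F^2\ \text{ for all }Z.$$
*Then, for every integer $q\ge1$, the matrix $M=\sum_jT_jgg^\top T_j^\top$ satisfies*
$$\mathbb E\operatorname{tr}M^q\le d\,\big[C(\sigma^2+qv^2+\varsigma v\sqrt q)\big]^q .$$

*Proof.* Write $T_{jab}$ for the entries of $T_j$. Define a symmetric operator $K$ on $\mathbb R^{d\times d}=\mathbb R^d\otimes\mathbb R^d$ by
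$$KZ=\sum_jT_jZ^\top T_j .$$
Fix $k\ge1$, and number the factors of $\mathbb R^d\otimes(\mathbb R^d)^{\otimes k}$ from $0$ to $k$. Let $K_l$ act as $K$ on factors $0$ and $l$.

**Step 1: Products with distinct indices.** By Cauchy–Schwarz,
$$|\langle Y,KZ\rangle|\le\sum_j\|Y^\top T_j\|_F\|Z^\top T_j\|_F\le\sigma^2\|Y\|_F\|Z\|_F,$$
so $\|K_l\|\le\sigma^2$. We claim that for distinct $l_1,\dots,l_r$,
$$\|K_{l_r}\cdots K_{l_1}\|\le\varsigma^2v^{2r-2}.\tag{12}$$
Relabel so that $l_i=i$. The entry of the product with input $(a_0,b_1',\dots,b_r')$ and output $(a_r,b_1,\dots,b_r)$ is
$$\sum_{j_1,\dots,j_r}\ \sum_{a_1,\dots,a_{r-1}}\ \prod_{i=1}^rT_{j_ia_{i-1}b_i}\,T_{j_ia_ib_i'} .$$
Evaluate this sum starting from $i=r$. This expresses the product as a composition of the following maps. Each applies the tensor $T$ to the named indices and the identity to all others.

1. First, $b_r'\mapsto(j_r,a_r)$. Its norm is at most $\varsigma$.
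2. Then, for $i=r,\dots,2$, the map $j_i\mapsto(a_{i-1},b_i)$ followed by $(a_{i-1},b_{i-1}')\mapsto j_{i-1}$. Each has norm at most $v$.
3. Last, $(j_1,a_0)\mapsto b_1$. Its norm is at most $\varsigma$.

Multiplying the norms proves (12).

**Step 2: The sum.** We show that
$$\Big\|\sum_{l=1}^kK_l\Big\|\le\Lambda_k:=\max\{2\sigma^2,\ 2kv^2,\ 4\varsigma v\sqrt k\}.\tag{13}$$
Expand $(\sum_lK_l)^R$ into words, and cut each word greedily into maximal runs of distinct letters. Every run after the first begins with a letter of the preceding run. So at most $k\prod_ir_ik^{r_i-1}$ words have run lengths $r_1,r_2,\dots$.

Define $\pi_1=\sigma^2/\Lambda_k$, and $\pi_r=rk^{r-1}\varsigma^2v^{2r-2}/\Lambda_k^r$ for $r\ge2$. Then
$$\sum_{r\ge1}\pi_r\le\frac12+\frac1{16}\sum_{r\ge2}r2^{2-r}=\frac78 .$$
Hence the sum of $\prod_i\pi_{r_i}$ over all nonempty finite sequences of run lengths is at most $7$. By Step 1, $\|(\sum_lK_l)^R\|\le7k\Lambda_k^R$. The operator is symmetric, so taking $R$-th roots and letting $R\to\infty$ proves (13).

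**Step 3: Polynomials.** Let $\phi:\mathbb R^d\to\mathbb R^d$ be a polynomial of degree at most $2q$. Let $Z$ be its Jacobian, with $Z_{ab}=\partial_b\phi_a$. Put $\psi_j=T_j^\top\phi$ and $\partial^*\psi_j=\sum_b\partial_b^*\psi_{jb}$. Then
$$\phi^\top T_jg=\partial^*\psi_j+\langle T_j,Z\rangle .$$
Gaussian integration by parts gives $\mathbb E(\partial^*\psi)^2=\mathbb E\|\psi\|^2+\mathbb E\operatorname{tr}[(\nabla\psi)^2]$ for polynomial vector fields [21, Section 1.3]. Also $\sum_j\operatorname{tr}[(\nabla\psi_j)^2]=\langle Z,KZ\rangle$. Therefore
$$\mathbb E\,\phi^\top M\phi\le2\sigma^2\,\mathbb E\|\phi\|^2+2\,\mathbb E\langle Z,KZ\rangle+2v^2\,\mathbb E\|Z\|_F^2 .$$

Each term on the right splits over the Hermite degrees of $\phi$. A component of degree $k$ corresponds isometrically to a tensor $f\in\mathbb R^d\otimes(\mathbb R^d)^{\otimes k}$ that is symmetric in its last $k$ factors. For this component,
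$$\mathbb E\|Z\|_F^2=k\|f\|^2,\qquad\mathbb E\langle Z,KZ\rangle=k\langle f,K_1f\rangle=\Big\langle f,\sum_{l=1}^kK_lf\Big\rangle .$$
By (13), it follows that
$$\mathbb E\,\phi^\top M\phi\le\Lambda\,\mathbb E\|\phi\|^2,\qquad\Lambda=2\sigma^2+2\Lambda_{2q}+4qv^2 .$$

**Step 4: Moments.** Let $\Pi$ be the orthogonal projection, in Gaussian $L^2$, onto vector polynomials of degree at most $2q$. Regard $M$ as a multiplication operator. By Step 3, $\Pi M\Pi$ is positive semidefinite with norm at most $\Lambda$. For $i\le q$, the polynomial $M^ie_a$ has degree at most $2q$. Thus
$$\mathbb E\,e_a^\top M^qe_a=\langle e_a,(\Pi M\Pi)^qe_a\rangle\le\Lambda^q .$$
Summing over $a$ proves the lemma. ∎

*Proof of Proposition 1.* This is the lower barrier argument of [11]. Assume $A(w)\ne0$ and restrict to its range, whose dimension we again call $d$. Let $m=|w|$, and whiten so that $A(w)=mI$.

For $l<\lambda_{\min}(A)$, put $\Psi_l(A)=\operatorname{tr}(A-lI)^{-1}$. Lemma 3.4 and the proof of Lemma 3.5 in [11] give the following statement for $\zeta>0$ and $l'=l+1/(1+\zeta)$. If $\Psi_l(A)\le\zeta$, then some $x$ in the support of $w$ satisfies $\lambda_{\min}(A+xx^\top)>l'$ and $\Psi_{l'}(A+xx^\top)\le\zeta$.

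Start from $A=0$ and $l=-d/\zeta$. After $N$ steps, $\lambda_{\min}(A)\ge N/(1+\zeta)-d/\zeta$. With $\zeta=\sqrt{d/m}$ and $N=\lceil(\sqrt m+\sqrt d)^2\rceil$, this is at least $m$. ∎
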